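# What an Exemplar Is Worth: Sharp Bounds for Exemplar Guided Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for a rare class in a large unlabeled pool, given an embedding and a few random exemplars of the class. Random sampling needs about $1/p$ labels to meet a class of frequency $p$. We show that a single exemplar saves a polynomial factor, in every dimension and with no assumption on the data distribution. The class need not be clustered. It only has to be isolated from all but a $\gamma$ fraction of the pool in some unknown Mahalanobis metric of squared Frobenius norm at most $r$. This holds whenever a linear probe or a norm-bounded neural network recognizes it with a margin.

From $k\le r$ exemplars and no labels, we compute a shortlist that contains an $O(2^k\gamma^{ck/r})$ fraction of the pool and, in expectation, an $\Omega(k/r)$ fraction of the class. The exponent and the recall are both optimal up to constant factors. With one exemplar, the best recall that a vanishing shortlist can guarantee is exactly $1/\lfloor r\rfloor$. For separated classes we obtain a search rule and a stopping rule that use $p^{-1+\Omega(1/r)}$ labels.

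## 1 Introduction

Suppose that we want training sentences for a rare sense of a word. We have a corpus, a contextual embedding and one dictionary sentence that uses the sense. Exemplar Guided Active Learning (EGAL; Hartford et al., 2020) asks annotators to label points near that sentence. It stops when it finds the sense or can show that the sense is too rare to matter. In its authors' experiments this gave significant gains on about two thirds of the words tested and none on the rest.

The accompanying theory does not say when the exemplar helps. Its regret bound compares EGAL with an oracle that runs the same search, so the value of the search cancels out. Assuming that each class is a tight cluster would make the search easy. However, embeddings are usually judged by a weaker standard, namely that some small classifier on top of them recognizes the class. Under this standard, the exemplar's neighbors may share its topic or syntax and have a different sense. Learning the classifier first is not an option, because the usual generalization bounds are vacuous for one positive example.

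We show that the weaker standard is enough. We rescale a Boltzmann kernel so that it becomes doubly stochastic, and describe each point by the directions in which it differs from its kernel neighbors. Members of a rare class are forced to differ from their neighbors in shared directions. The rescaling guarantees that, in any pool, only a polynomially small fraction of points differ from their neighbors in any given direction. We therefore search for points that are unusual in the same way as the exemplar.

This paper makes three contributions. First, we give distribution-free guarantees for one exemplar and for $k$ exemplars (Theorems 3 and 5). Second, we prove matching lower bounds on the exponent and the recall (Theorem 6 and Proposition 8). Third, we give a stopping rule that tests for classes of frequency at least $\gamma_0$ with polynomially fewer than $1/\gamma_0$ labels (Corollary 4). We also show that the saving is only polynomial even under perfect linear separation (Theorem 7). For that special case our upper and lower exponents do not match.

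## 2 Related Work

**Active learning of rare classes.** Without side information, order $1/p$ labels are needed to find a class of frequency $p$ (Dasgupta, 2005). Guided learning avoids this cost by asking people to search (Attenberg and Provost, 2010), and Beygelzimer et al. (2016) model this ability as an oracle. Diakonikolas et al. (2024) show that polynomial-size pools give little help in learning biased Gaussian halfspaces. They also show that a few rare examples remove the $1/p$ cost if the learner may synthesize queries. Our queries must come from a given, arbitrary pool.

**Searching by similarity.** He and Carbonell (2007) find compact rare classes against a smooth background. Jiang and Rostamizadeh (2021) retrieve positives at dimension-dependent rates under density assumptions. Coleman et al. (2020) analyze nearest-neighbor active learning of halfspaces when the pool is a convex subset of $\mathbb R^d$ and at least $d-1$ seeds are given. We know of no earlier polynomial saving from one exemplar under a margin condition alone.

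**Learning from one example.** Bleakley and Ramdas (2026) show that one example per class suffices to beat chance. Their kernel rule uses the fact that members of a class are similar on average, as in Balcan and Blum (2006), and so does our Lemma 2. Search under extreme skew also needs a false positive rate that tends to zero with the class frequency, which is the main difficulty here. Grechuk et al. (2026) study the separation of a single point from a sample, chiefly for product and log-concave distributions.

**Techniques.** Describing a point by its contrast with the data is the idea behind exemplar SVMs (Malisiewicz et al., 2011), localized centering (Hara et al., 2015) and data-dependent hashing (Andoni and Razenshteyn, 2015). The rescaling is due to Sinkhorn (1964), and we use its Hilbert space description (Feydy et al., 2019; Lavenant et al., 2024). We pass from linear to quadratic forms as Hsu et al. (2012) do. The Frobenius norm is a standard complexity measure in metric learning (Verma and Branson, 2015). The construction for Theorem 7 is a function-field relative of Goh and Hatami's point–line configurations over algebraic integers (see Adibelli and Tomon, 2026).

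## 3 Exemplar-guided search with a balanced kernel

> **Algorithm 1: Shortlist from one exemplar**
>
> **Input:** pool $X$, exemplar $x$, parameters $r,\gamma$, and an integer $b\ge\lfloor r\rfloor$.
>
> 1. Set $\theta=1-r/(b+1)$ and $T=\frac12\ln(1/\gamma)$.
> 2. With weights $\nu\equiv1/n$, compute $a(y)$ and $\Sigma_y$ for all $y\in X$ from (1) and (2).
> 3. Let $E=\{y: a(y)^2\gamma>(\theta/8)^2\ \text{ or }\ \|\Sigma_y\|_F>1+\theta/12\}$.
> 4. Return $L(x)=\{x\}\cup E\cup\{y:\langle\Sigma_x,\Sigma_y\rangle\ge\theta/(2r)\}$.

The pool $X$ consists of $n$ points in the unit ball of $\mathbb R^d$. Items with equal embeddings are counted separately. The unknown class $S\subseteq X$ has $m$ members and frequency $p=m/n$. A label reveals whether a point is in $S$.

Exemplars are independent uniform draws from $S$. A single external exemplar can be appended to the pool. If the corpus is i.i.d. and the exemplar follows the class-conditional distribution, exchangeability makes it a uniform member of the enlarged class.

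A *shortlist* is a set $L\subseteq X$ computed from the pool and the exemplars without labels. Its *recall* is $|L\cap S|/m$. For symmetric matrices we write $\langle A,B\rangle=\operatorname{tr}(AB)$. Throughout, $r\ge2$ and $1/n\le\gamma<1$, and $C$ denotes an absolute constant that may vary between statements.

**Isolated classes.** We call $S$ *$(r,\gamma)$-isolated* if there is a positive semidefinite matrix $M$ with $\|M\|_F^2\le r$ such that, for every $x\in S$, the set
$$H_x=\{y\in X:(x-y)^\top M(x-y)<1\}$$
has at most $\gamma n$ points. We call $S$ *$r$-separated* if some such $M$ instead gives $H_x\subseteq S$ for all $x\in S$. An $r$-separated class is $(r,p)$-isolated. Our algorithms never see $M$.

For example, let $f(x)=g(Wx)$ with $g$ any 1-Lipschitz function. After rescaling, this covers multi-class linear classifiers and neural networks of any depth. If $f\ge1$ on $S$ and $f\le0$ on all but $\gamma n$ points, then $M=W^\top W$ shows that $S$ is $(\|W\|_F^4,\gamma)$-isolated. In particular, say that $S$ has *linear margin* $\rho$ if some unit vector $w$ satisfies $\langle w,x-y\rangle\ge\rho$ for all $x\in S$ and $y\notin S$. Then $S$ is $\rho^{-4}$-separated.

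**Balancing the kernel.** Let $\nu$ be positive weights on a nonempty set $A\subseteq X$, with total $Z$. For $T>0$, put $\kappa(x,y)=e^{-T\|x-y\|^2/2}$. There are positive numbers $a(x)$ (Appendix A.1) such that
$$P(x,y)=a(x)\,\kappa(x,y)\,a(y)\,\nu(y)\quad\text{satisfies}\quad\sum_{y\in A}P(x,y)=1\ \text{ for all }x\in A.\tag{1}$$
They solve a convex problem and can be approximated by Sinkhorn iterations. We analyze the exact solution. The directions in which $x$ differs from its neighbors are recorded by
$$\Sigma_x=\sum_{y\in A}P(x,y)\,(x-y)(x-y)^\top.\tag{2}$$
These matrices are positive semidefinite with trace at most 4, so $0\le\langle\Sigma_x,\Sigma_y\rangle\le16$. Given $a$, computing all of them takes $O(n^2d^2)$ operations.

**Lemma 1 (Balanced kernel).** *For every $A$, $\nu$ and $T$:*

- *(a) $\nu\{x:a(x)^2\ge\lambda\}\le e^T/\lambda$ for all $\lambda>0$.*
- *(b) $P(x,H)\le a(x)\sqrt{\nu(H)}$ for all $x\in A$ and $H\subseteq A$.*
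- *(c) $\sum_y\nu(y)\,e^{T\langle B,\Sigma_y\rangle/16}\le\sqrt2\,Z$ for every positive semidefinite $B$ with $\operatorname{tr}B\le4$.*
- *(d) If $Z=1$ and $0<\eta\le1$, then $\nu\{x:\|\Sigma_x\|_F>1+\eta\}\le(4/\eta)^4e^{-\eta T/2}$.*

Part (c) controls false positives. It holds because the displacement $x-y$ under a balanced Gaussian kernel is sub-Gaussian, whatever the data. The proof is in Appendix A.1. Part (b) forces members of an isolated class to step away from themselves in the unknown metric, which makes their matrices align.

**Lemma 2 (Alignment).** *Let $S$ be $(r,\gamma)$-isolated, let $\nu\le\omega/n$ pointwise, and let $0<\varepsilon<1$. If every $x\in U\subseteq S\cap A$ satisfies $a(x)^2\omega\gamma\le\varepsilon^2$, then*
$$\sum_{x,y\in U}\langle\Sigma_x,\Sigma_y\rangle\ge(1-\varepsilon)^2|U|^2/r.$$

*Proof.* By Lemma 1(b), $P(x,H_x\cap A)\le\varepsilon$ for $x\in U$. Hence $\langle M,\Sigma_x\rangle\ge1-\varepsilon$. Summing over $U$ and applying Cauchy–Schwarz gives $(1-\varepsilon)|U|\le\sqrt r\,\|\sum_{x\in U}\Sigma_x\|_F$. Now square both sides. ∎

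**Guided search.** The choice $T=\frac12\ln(1/\gamma)$ fixes the length scale. It is large enough for part (c) to give a power of $\gamma$, and small enough for Lemma 2 to apply to nearly every point. The few exceptions go on every shortlist.

**Theorem 3 (One exemplar).** *For every pool and every $x\in X$, Algorithm 1 returns a shortlist with*
$$|L(x)|\le C\theta^{-4}\,\gamma^{\theta/(64r)}\,n.$$
*If $S$ is $(r,\gamma)$-isolated and $x$ is uniform in $S$, the expected recall is at least $1/b$. Moreover, for every $\delta\in(0,1)$, the recall exceeds $\delta/b$ with probability at least $1-\delta$.*

The shortlists are deterministic and serve all isolated classes at once. Taking $b=\lceil2r\rceil$ gives size at most $C\gamma^{1/(128r)}n$. Taking $b=\lfloor r\rfloor$ still gives a polynomially small shortlist, and its recall $1/\lfloor r\rfloor$ is optimal by Proposition 8(a). For linear margin $\rho\le1/\sqrt2$, a change of threshold gives the optimal recall $1/\lfloor\rho^{-2}\rfloor$. The proofs are in Appendix A.2.

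**Stopping conditions.** Uniform sampling needs order $1/\gamma_0$ labels before it can discard a class as rarer than $\gamma_0$. Sampling from shortlists needs fewer.

**Corollary 4.** *Let $\delta\in(0,1)$, $b=\lceil2r\rceil$, $\alpha=1/(128r)$ and $K=r\delta^{-1}\ln(2/\delta)$.*

- *(a) Suppose $S$ is $(r,\gamma)$-isolated and $m\ge4b/\delta$. With probability at least $1-\delta$, one exemplar and $O(K\gamma^\alpha/p)$ labels find another member.*
- *(b) Let $4b/(\delta n)\le\gamma_0\le1$. There is a procedure, not given $p$, that always stops within $O(K\gamma_0^{-1+\alpha})$ labels. If $S$ is $r$-separated and $p\ge\gamma_0$, then with probability at least $1-\delta$ it finds another member within $O(Kp^{-1+\alpha})$ labels.*

*Proof.* (a) With probability at least $1-\delta/2$, the shortlist has more than $\delta m/(2b)\ge2$ members. At least $\delta m/(4b)$ of them differ from the exemplar. A uniform draw from the shortlist finds one with probability at least $\delta p/(4bC\gamma^\alpha)$. So $O(K\gamma^\alpha/p)$ draws all fail with probability at most $\delta/2$.

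(b) For $j=0,1,\dots,\lfloor\log_2(1/\gamma_0)\rfloor$, label $\lceil CK2^{j(1-\alpha)}\rceil$ uniform draws from the shortlist for $\gamma=2^{-j}$, using the whole pool when $j=0$. Stop at the first new member, and discard the class if none appears. A separated class with $p\ge\gamma_0$ is $(r,2^{-j})$-isolated in the round where $2^{-j-1}<p\le2^{-j}$, so the argument for (a) applies in that round. Both label bounds are geometric sums. ∎

**Several exemplars.** Intersecting $k$ shortlists could lose a factor $r$ of recall per exemplar. Instead, we let each exemplar reweight the pool and then balance the kernel again. Lemma 2 holds for the new weights too, so each exemplar makes fresh progress.

> **Algorithm 2: Shortlist from exemplars $x_1,\dots,x_k$**
>
> Set $T=\frac12\ln(1/\gamma)$, $u=k/(32r)$, $A=X$ and $\sigma\equiv0$. For $j=1,\dots,k$, while $A\neq\emptyset$:
>
> 1. Compute (1) and (2) on $A$ with weights $\nu(y)=e^{T\sigma(y)/16}/n$.
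> 2. If $x_j\in A$, add $\langle\Sigma_{x_j},\Sigma_y\rangle$ to $\sigma(y)$ for every $y\in A$.
> 3. Remove from $A$ every $y$ with $\sigma(y)\ge u$ or $a(y)^2>\gamma^{-3/4}/4$.
>
> Return $L=X\setminus A$.

**Theorem 5 (Several exemplars).** *For $1\le k\le r$, Algorithm 2 always returns a shortlist with*
$$|L|\le8\left(2\gamma^{1/(1024r)}\right)^k n.$$
*If $S$ is $(r,\gamma)$-isolated, the expected recall is at least $k/(516r)$.*

The proof, in Appendix A.3, shows that the total weight grows slowly while the scores of class members grow steadily.

## 4 Hard instances

Until its first success, a search algorithm receives only negative answers. Given the exemplars and its random seed, it therefore follows a fixed list. A lower bound on the size of a shortlist that contains a new member is thus a lower bound on labels for every adaptive algorithm. Proofs for this section are in Appendices A.4–A.6.

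**The exponent is optimal.** No method extracts more than a constant multiple of $1/r$ in the exponent from each exemplar.

**Theorem 6.** *Let $r$ be sufficiently large and let $1\le k\le r$. There are an $m\ge r^2$ and a sequence of pools with $\gamma\to0$, each carrying a random $(r,\gamma)$-isolated class of $m$ members, with the following property. Any shortlist of size at most $\gamma^{Ck/r}n$ computed from $k$ exemplars contains a member other than the exemplars with probability $o(1)$.*

Such a shortlist has expected recall at most $k/r^2+o(1)$, and finding a new member takes at least $\gamma^{Ck/r}/p$ labels. This matches Theorem 5 and Corollary 4(a).

**Perfect separation.** The class in Theorem 6 is isolated but need not be separated. Even with an exact linear margin, a fixed number of exemplars saves at most a small power of $p$ when the margin is small.

**Theorem 7.** *Let $\rho\le1/16$ and $m>k\ge1$. For arbitrarily small $p$, there is a pool with a random class of $m$ members, frequency $p$ and linear margin $\rho$, on which $k$ exemplars and $Q$ labels find a new member with probability at most $Q\,p^{1-128k\rho^2}$.*

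**Recall, distance and dimension.** The last three examples show that our recall is optimal, that ranking by distance cannot replace Algorithm 1, and that low dimension cannot replace the margin.

**Proposition 8.** *Each of the following holds for arbitrarily small $p$.*

- *(a) For some random $r$-separated class, every shortlist of size at most $\mu n$ computed from $k$ exemplars has expected recall at most $k/\lfloor r\rfloor+\mu$.*
- *(b) For every $m\ge2$ there is a 4-separated class of $m$ members with the following property. An algorithm that sees the pool in random order, and only through distances to one exemplar, finds a new member in $Q$ labels with probability at most $mpQ$.*
- *(c) For every $m\ge2$ there is a random class of $m$ members, cut out by a halfspace in $\mathbb R^5$, on which one exemplar and $Q$ labels find a new member with probability at most $(m+1)^2pQ$.*

Part (b) covers EGAL's search around an exemplar at every length scale. For a large fixed $m$, that search needs $\Omega(1/p)$ labels, while Corollary 4 needs $O(p^{-1+1/512})$.

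## 5 Conclusions

For an $(r,\gamma)$-isolated class, each exemplar shrinks the search by a factor $\gamma^{\Theta(1/r)}$ in the worst case, as $\gamma\to0$. One exemplar therefore breaks the $1/p$ barrier for finding a separated class and for ruling it out.

The constants in our exponents are far from optimized, and we have run no experiments, so we claim no gain at practical levels of skew. For exactly separated classes, the one-exemplar exponent lies between $\Omega(1/r)$ and $O(1/\sqrt r)$ by Corollary 4 and Theorem 7. We leave its order open.

## Broader Impact

Cheaper search can improve the coverage of rare senses, dialects and failure cases in training data. The same methods could locate members of a small group of people from one example. Our results show that the absence of a visible cluster in an embedding does not protect such a group.

## A Appendix

### A.1 Analysis of the balanced kernel

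*Existence.* The function
$$c\mapsto\tfrac12\sum_{x,y}\kappa(x,y)e^{c_x+c_y}\nu(x)\nu(y)-\sum_xc_x\nu(x)$$
on $\mathbb R^A$ is convex. Keeping only the diagonal terms of the double sum shows that it tends to infinity as $\|c\|\to\infty$. At a minimizer, $a=e^c$ satisfies (1).

*Proof of Lemma 1.* The Gaussian kernel is positive definite, so $\kappa(x,y)=\langle\Phi(x),\Phi(y)\rangle$ for a map $\Phi$ from $\mathbb R^d$ to the unit sphere of a Hilbert space. For $H\subseteq A$, put $h_H=\sum_{y\in H}a(y)\nu(y)\Phi(y)$. Then
$$\|h_H\|^2=\sum_{x\in H}\nu(x)P(x,H)\le\nu(H).\tag{3}$$

(a) Let $H=\{a^2\ge\lambda\}$ be nonempty, and draw $x,y$ independently from $\nu$ conditioned on $H$. Since $\mathbb E\|x-y\|^2/2\le\mathbb E\|x\|^2\le1$, Jensen's inequality gives $\mathbb E\kappa(x,y)\ge e^{-T}$. By (3), $\nu(H)\ge\|h_H\|^2\ge\lambda\nu(H)^2e^{-T}$.

(b) We have $P(x,H)=a(x)\langle\Phi(x),h_H\rangle$. Apply Cauchy–Schwarz and (3).

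For the other parts, completing the square gives, for every $v\in\mathbb R^d$,
$$\kappa(x,y)e^{\langle v,x-y\rangle}=e^{\|v\|^2/(2T)}\kappa(x-v/T,y).$$
Therefore
$$\sum_yP(x,y)e^{\langle v,x-y\rangle}=e^{\|v\|^2/(2T)}a(x)\langle\Phi(x-v/T),h_A\rangle\le a(x)\sqrt Z\,e^{\|v\|^2/(2T)}.\tag{4}$$
Because $\kappa$ is translation invariant, $\sum_xa(x)\nu(x)\Phi(x-v/T)$ has the same norm as $h_A$. Summing the equality in (4) against $\nu$ thus gives
$$\sum_{x,y}\nu(x)P(x,y)e^{\langle v,x-y\rangle}\le Z\,e^{\|v\|^2/(2T)}.\tag{5}$$

Now suppose a measure $\pi$ satisfies $\int e^{\langle v,\xi\rangle}d\pi(\xi)\le\Lambda e^{\|v\|^2/(2T)}$ for all $v$. Let $0\preceq B\preceq I$ and $0<\beta<1$. Substitute $v=\sqrt{\beta T}B^{1/2}g$ and average over a standard Gaussian vector $g$. This gives
$$\int e^{\beta T\xi^\top B\xi/2}\,d\pi(\xi)\le\Lambda\det(I-\beta B)^{-1/2}\le\Lambda(1-\beta)^{-\operatorname{tr}B/2},\tag{6}$$
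where the last step uses $1-\beta s\ge(1-\beta)^s$ for $s\in[0,1]$.

(c) Apply (6) to the measure in (5), with matrix $B/4$ and $\beta=1/2$. Then apply Jensen's inequality to each row of $P$.

(d) Suppose $\|\Sigma_x\|_F>1+\eta$. The matrix $B=\Sigma_x/\|\Sigma_x\|_F$ satisfies $B\preceq I$, $\operatorname{tr}B\le4$ and $\langle B,\Sigma_x\rangle>1+\eta$. By (4), (6) and Jensen's inequality,
$$a(x)^2\ge(1-\beta)^4e^{\beta(1+\eta)T}.$$
Take $\beta=1-\eta/4$, so that $\beta(1+\eta)\ge1+\eta/2$, and apply (a). ∎

### A.2 Proof of Theorem 3

*Size.* Parts (a), (d) and (c) of Lemma 1, the last with Markov's inequality, give
$$\frac{|L(x)|}n\le\frac1n+\frac{64}{\theta^2}\gamma^{1/2}+\Big(\frac{48}\theta\Big)^4\gamma^{\theta/48}+\sqrt2\,\gamma^{\theta/(64r)}\le C\theta^{-4}\gamma^{\theta/(64r)}.$$

*Recall.* Form a graph on $S\setminus E$ by joining distinct $x,y$ when $\langle\Sigma_x,\Sigma_y\rangle\ge\theta/(2r)$. We claim that it has no independent set of size $b+1$. For such a set, Lemma 2 with $\omega=1$ and $\varepsilon=\theta/8$ would give
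$$\frac{(1-\theta/8)^2(b+1)^2}r\le(b+1)\Big(1+\frac\theta{12}\Big)^2+\frac{(b+1)b\,\theta}{2r}.$$
Dividing by $(b+1)^2/r$ and using $r/(b+1)=1-\theta$ yields the contradiction
$$1-\theta/4<(1-\theta)(1+\theta/4)+\theta/2\le1-\theta/4.$$

Let $s=|S\cap E|$. Every shortlist contains these $s$ members, and $|L(x)\cap S|\ge s+1+\deg x$ for $x\in S\setminus E$. Turán's theorem gives $\sum_{x\in S\setminus E}(1+\deg x)\ge(m-s)^2/b$. Since $b\ge2$,
$$\sum_{x\in S}|L(x)\cap S|\ge ms+(m-s)^2/b\ge m^2/b.$$
So the expected recall is at least $1/b$.

Next consider the members with $|L(x)\cap S|\le z$. If there are any, then $s\le z$. Those outside $E$ have $1+\deg x\le z-s$, so choosing an independent set greedily shows that they number at most $b(z-s)$. The total is at most $s+b(z-s)\le bz$. Take $z=\delta m/b$. ∎

*Linear margins.* Suppose the isolating matrix has $\operatorname{tr}M\le t$ with $t\ge2$. Linear margin $\rho$ gives $t=\rho^{-2}$. Run Algorithm 1 with $b\ge\lfloor t\rfloor$, $\theta=1-t/(b+1)$ and threshold $(\theta/(2t))^2$ in step 4. The size is then at most $C\theta^{-4}\gamma^{\theta^2/(128t^2)}n$.

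Let $U$ be an independent set of size $b+1$. The operator norm of $\sum_{x\in U}\Sigma_x$ equals that of the block matrix $(\Sigma_x^{1/2}\Sigma_y^{1/2})_{x,y\in U}$. Its diagonal blocks have norm at most $1+\theta/12$. Its other blocks have norm at most $\langle\Sigma_x,\Sigma_y\rangle^{1/2}<\theta/(2t)$. Bounding the norm by the largest row sum of block norms gives
$$(b+1)(1-\theta/8)\le\Big\langle M,\sum_{x\in U}\Sigma_x\Big\rangle\le t\Big(1+\frac\theta{12}+\frac{b\theta}{2t}\Big)\le(b+1)\Big(1-\frac{5\theta}{12}\Big),$$
a contradiction. The recall bounds follow as before.

### A.3 Proof of Theorem 5

*Size.* The total weight starts at 1. By Lemma 1(c), each score update multiplies it by at most $\sqrt2$. So the fraction of the pool removed in round $j$ because $\sigma\ge u$ is at most
$$2^{j/2}e^{-Tu/16}=2^{j/2}\gamma^{k/(1024r)}.$$
Since $\nu\ge1/n$, Lemma 1(a) bounds the fraction removed in a round because of $a$ by $4\gamma^{3/4}e^T=4\gamma^{1/4}$. Summing over rounds,
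$$|L|/n\le(4\cdot2^{k/2}+4k)\,\gamma^{k/(1024r)}\le8\cdot2^k\gamma^{k/(1024r)}.$$

*Recall.* Let $R$ be the expected recall, and let $\bar\sigma$ be the average of $\sigma$ over $S$. Let $U_j$ consist of the members that lie in $A$ at the start of round $j$ and have $a^2\le\gamma^{-3/4}/4$ in that round. Set $U_j=\emptyset$ if the loop has ended. This set depends only on $x_1,\dots,x_{j-1}$. Since $S\setminus U_j\subseteq L$, Markov's inequality gives $\Pr(|U_j|<m/2)\le2R$.

Points in $A$ have $\sigma<u\le1$, so $\nu\le\gamma^{-1/4}/n$. Lemma 2 therefore applies to $U_j$ with $\varepsilon=1/2$. All score increments are nonnegative, so the conditional expected increase of $\bar\sigma$ in round $j$ is at least
$$\frac1{m^2}\sum_{x,y\in U_j}\langle\Sigma_x,\Sigma_y\rangle\ge\frac{|U_j|^2}{4rm^2}.$$
Hence the final value satisfies $\mathbb E\bar\sigma\ge k(1-2R)/(16r)$.

On the other hand, the final score is below $u$ outside $L$ and below $u+16$ inside $L$. Thus $\mathbb E\bar\sigma\le k/(32r)+16R$. Combining the two bounds and using $k\le r$ gives $k/(32r)\le(16+\frac18)R$, that is, $R\ge k/(516r)$. ∎

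### A.4 Proof of Theorem 6

Let $q$ be the largest power of two with $300q^2\le r$, and put $D=q^2>r/1200$. Following DeVore (2007), let $c_1,\dots,c_m\in\mathbb R^D$ be the unit-norm indicator vectors of the graphs of polynomials of degree at most 5 over $\mathbb F_q$. Then $\langle c_i,c_j\rangle^2\le25/D$ for $i\ne j$, and $m=D^3\ge r^2$ for large $r$.

The pool consists of $m$ copies of the cube $\{\pm d^{-1/2}\}^d$. We let $d\to\infty$ and set $\gamma=e^{-d/40}$. Draw $G\in\mathbb R^{d\times D}$ and $z_1,\dots,z_m\in\mathbb R^d$ with independent standard Gaussian entries. The class has one member in each copy:
$$x_i=d^{-1/2}\operatorname{sign}(Gc_i+z_i).$$

*Isolation.* Put $M=16GG^\top/d$ and $w_i=Gc_i/\sqrt d$, so that $M\succeq16w_iw_i^\top$. By the law of large numbers,
$$\|M\|_F^2\to256D<r,\qquad\|w_i\|\to1,\qquad\langle w_i,x_i\rangle\to1/\sqrt\pi>1/2.$$
So, with probability $1-o(1)$, every $y\in H_{x_i}$ has $\langle w_i,y\rangle>1/4$. By Hoeffding's inequality, such points form at most an $e^{-d/(32\|w_i\|^2)}\le\gamma$ fraction of the pool. We condition on the class being isolated, which changes every probability below by $o(1)$.

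*Search.* Fix the set $I$ of exemplar indices and an index $i\notin I$. The $d$ coordinates of $((x_j)_{j\in I},x_i)$ are i.i.d. In one coordinate, before taking signs, the variable for $i$ has variance 2, and those for $I$ have a covariance matrix with all eigenvalues at least 1. The fraction $v$ of its variance that they explain therefore satisfies
$$v\le\tfrac12\sum_{j\in I}\langle c_i,c_j\rangle^2\le\frac{25k}{2D}.$$
Also $v\le1/2$, because $z_i$ is independent of them. By data processing, the mutual information per coordinate between $x_i$ and $(x_j)_{j\in I}$ is at most $-\frac12\ln(1-v)\le v<13k/D$.

Marginally, $x_i$ is uniform on its cube. Apply the law of large numbers to the logarithm of its conditional probability. With probability $1-o(1)$, the realized $x_i$ has probability at most $2^{-d}e^{13kd/D}$ given the exemplars. A shortlist of size at most $\gamma^{Ck/r}m2^d$ therefore contains $x_i$ with probability at most
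$$o(1)+m\exp\Big(\frac{13kd}D-\frac{Ckd}{40r}\Big).$$
This is $o(1)$ for $C=40\cdot14\cdot1200$. A union bound over $i$ finishes the proof. ∎

### A.5 Proof of Theorem 7

Let $\ell$ be the largest power of two with $\ell\le1/(2\rho)$, and put $q=\ell^2$. Then $\ell\ge8$ and $1/q<16\rho^2$. For $t\ge m$, consider the function field
$$F=\mathbb F_q(u_1,\dots,u_t),\qquad u_{i+1}^\ell+u_{i+1}=\frac{u_i^\ell}{u_i^{\ell-1}+1},$$
and put $h=\ell^{t-1}$. Garcia and Stichtenoth (1996) prove the following:

- Each step of the tower has degree $\ell$, and $F$ has genus $g\le\ell h$.
- The pole of $u_1$ is totally ramified, which gives a rational place $P_\infty$.
- There is a set $\mathcal P$ of $N=(q-\ell)h$ other rational places at which all $u_i$ are finite.

The $u_i$ are therefore distinct. Both sides of the recursion are rational functions of degree $\ell$, so each $u_i$ has a pole divisor $D_i$ of degree $h$.

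We use standard facts about the Riemann–Roch spaces $\mathcal L(\cdot)$ (Stichtenoth, 2009, Chapters 1–2). Put $G=(N/2-kh)P_\infty$ and $V_i=\mathcal L(G+kD_i)$. The divisor $G+kD_i$ has degree $N/2\ge2g-1$ and its support avoids $\mathcal P$. Hence $|V_i|=q^{N/2+1-g}$, and a nonzero element of $V_i$ vanishes at no more than $N/2$ places of $\mathcal P$.

The pool consists of the pairs $(i,f)$ with $i\le m$ and $f\in V_i$. Using an orthonormal basis indexed by $\mathcal P\times\mathbb F_q^2$, embed $(i,f)$ as
$$N^{-1/2}\sum_{P\in\mathcal P}e_{P,\,u_i(P),\,f(P)}.$$
Let $\varphi(Y)=\sum_{j=0}^k\varphi_jY^j$ have independent uniform coefficients in $\mathcal L(G)$. The class is $\{(i,\varphi(u_i)):i\le m\}$. Its frequency is $p=q^{-(N/2+1-g)}$, which tends to zero as $t\to\infty$.

*Margin.* Consider the unit vector
$$w=(Nq)^{-1/2}\sum_{P\in\mathcal P}\sum_{z\in\mathbb F_q}e_{P,\,z,\,\sum_j\varphi_j(P)z^j}.$$
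Its inner product with $(i,f)$ is $1/\ell$ times the fraction of $\mathcal P$ on which $f-\varphi(u_i)$ vanishes. This equals $1/\ell$ for members and is at most $1/(2\ell)$ otherwise. The margin is at least $1/(2\ell)\ge\rho$.

*Search.* Fix the exemplar indices $I$ and an index $i\notin I$. Let $W=\mathcal L(G-\sum_{j\in I}D_j)$, which has codimension at most $2kh$ in $V_i$. For $c\in W$, the polynomial $c\prod_{j\in I}(Y-u_j)$ has degree at most $k$ and coefficients in $\mathcal L(G)$. Adding it to $\varphi$ preserves both the law of $\varphi$ and the exemplars, while different $c$ give different values at $u_i$.

Given the exemplars, each other pool point is therefore a member with probability at most $1/|W|\le q^{2kh}p$. Finally,
$$\frac{2kh}{N/2+1-g}\le\frac{4k}{q-3\ell}\le\frac{8k}q\le128k\rho^2,$$
so $q^{2kh}\le p^{-128k\rho^2}$. Take a union bound over the $Q$ queries. ∎

### A.6 Proof of Proposition 8

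In each part, $N$ is arbitrarily large.

(a) Let $b=\lfloor r\rfloor$. The pool consists of $N$ orthonormal vectors, each repeated equally often. The class contains all copies of $b$ of them, chosen uniformly. The projection onto their span shows that it is $r$-separated, and it also has linear margin $b^{-1/2}$. The vectors seen as exemplars account for recall at most $k/b$. Each other vector is in the class with conditional probability at most $b/N$, so the rest of the shortlist adds expected recall at most $\mu$.

(b) Take the pool $\{(e_i+f_j)/\sqrt2:i\le m,\ j\le N\}$, where the $e_i$ and $f_j$ are orthonormal. Let the class be the points with $j=1$. Then $p=1/N$, and $M=2f_1f_1^\top$ shows that the class is 4-separated. Exactly $N+m-2$ points lie at distance 1 from the exemplar, and they include the other $m-1$ members. The algorithm cannot tell these points apart, so it succeeds with probability at most $Q(m-1)/(N+m-2)\le mpQ$.

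(c) Take the pool $\{1,\dots,m\}\times\{1,\dots,(m+1)N\}$. Let the class be $\{(i,si+c):i\le m\}$, with $s,c$ independent and uniform in $\{1,\dots,N\}$. Embed $(i,y)$ as a small fixed multiple of $(i,y,i^2,iy,y^2)$. The condition $(y-si-c)^2\le0$ is then a halfspace. Two points lie in at most one such class, so a deterministic algorithm succeeds on at most $nQ$ of the $mN^2$ equally likely pairs of class and exemplar. The ratio is $(m+1)Q/N=(m+1)^2pQ$. Averaging over seeds covers randomized algorithms. ∎
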